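# Adjacent Deviation Subspace without Minimum Spacing: Efficient Estimation and a Sharp Threshold under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjacent deviation subspace (ADS) of a sequence of curves is the span of the jumps of its mean. This paper determines how accurately, and up to how many changes, it can be estimated when no spacing between changes is assumed. The errors are independent and Gaussian with one unknown covariance operator.

First, we find the exact local minimax bound for a subspace of fixed dimension, when the means have a bounded exponential moment and a nondegenerate limiting empirical law. The information is a covariance matrix minus an inverse Fisher information. It is positive definite whenever the proportion of changes stays below one. A least squares estimator that locates no change point is then root-$n$ consistent and finds the dimension. It comes arbitrarily close to the bound for suitably large truncation levels.

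Second, we let the proportion $p_n$ of adjacent pairs with equal means tend to zero. We consider models with signal-to-noise ratio at least $\theta$ in every direction of the subspace and regularity constants $n^{o(1)}$. Over this class there is a sharp transition at
$$p_n^2\log n=c(\theta):=\pi s\operatorname{artanh}(s),\qquad s=\frac{\sqrt{1+2\theta}}{1+\theta}.$$
Above it, the minimax squared error is $n^{-1+o(1)}\exp\{c(\theta)/p_n^2\}$. Below it, no estimator of the subspace and no test for the presence of changes is uniformly consistent.

## 1 Introduction

Functional data are usually reduced to a few scores before they are analysed, most often by functional principal component analysis (FPCA; Ramsay and Silverman, 2005). Early change point procedures for curves followed this route (Berkes et al., 2009; Aston and Kirch, 2012). A mean change need not lie along a direction of large variance, however. Later work has therefore avoided the reduction (Aue et al., 2018), aligned it with the change (Jiao et al., 2022), or reweighted the directions (Zhao and Feng, 2026).

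Yu, Feng and Zhu (2025) made the target of the reduction explicit. Their adjacent deviation subspace (ADS) is the span of all mean jumps, so projection onto it keeps every change point. They estimate it by subtracting a difference-based estimate of the noise covariance from the total covariance. They prove root-$n$ consistency when there are finitely many segments, each of length proportional to $n$.

The attraction of ADS is that it can be estimated without segmenting the data. This matters most when changes are frequent, and it raises two questions. First, what is the best attainable accuracy? Second, how many changes can there be before ADS is lost? Subtracting a noise estimate cannot settle either question. The bias of difference-based estimates can be removed when every segment has length at least two (Hao et al., 2021). But once a fixed fraction of the means is arbitrary, even a scalar Gaussian noise variance can be estimated only at a logarithmic rate (Comminges et al., 2021; Kotekal and Gao, 2024).

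In this paper, we answer both questions for independent Gaussian errors with a common unknown covariance operator. This error model is narrower than that of Yu et al., but the changes may be arbitrarily close together.

For the first question, we fix the dimension of ADS and assume that the means have a bounded exponential moment and a nondegenerate limiting empirical law. We obtain the exact local minimax bound and an estimator that approaches it (Theorems 2.1–2.3). The rate is root-$n$ whenever the number $K$ of changes satisfies $\limsup K/n<1$.

For the second question, we work on a class with signal-to-noise ratio at least $\theta$ and regularity constants $n^{o(1)}$. Estimation and detection both break down at
$$K=n\Big\{1-(1+o(1))\sqrt{c(\theta)/\log n}\Big\},$$
and we find the minimax exponent up to this point (Theorems 3.1–3.3).

Several earlier ideas enter the arguments. Identification through non-normality goes back to Reiersøl (1950). Bickel and Ritov (1987) and van der Vaart (1996) obtained efficient estimators for the errors-in-variables model with i.i.d. latent values. Theirs are the closest results to Section 2, where the latent values instead form a deterministic sequence whose order carries information. Our use of Stein's identity follows non-Gaussian component analysis (Blanchard et al., 2006). Hui and Lindsay (2010) used Fisher information matrices for projection pursuit, and growing families of instruments go back to Chamberlain (1987).

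Closest to Section 3, Carpentier and Verzelen (2019) studied the detection of a scalar sequence in noise of unknown variance. They found the separation rate when fewer than about a third of the means are nonzero, and noted that detection fails when all may be nonzero. Gauss quadrature is a standard way to make a mixture look normal (Wu and Verdú, 2010; Diakonikolas et al., 2017; Ma et al., 2024), and rescaled Gauss–Hermite rules appear in Karvonen et al. (2021). Our constant $c(\theta)$ needs two further steps: a test function dual to the rescaled rule, and a random shift of the rule that cancels its first-order error.

Section 2 treats efficient estimation of ADS and its dimension. Section 3 constructs a test and establishes the threshold. Section 4 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2 Efficient Estimation of ADS

### 2.1 Notation and Problem Setup

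Let $\mathcal H=L^2(\mathcal T)$ have orthonormal basis $\phi_1,\phi_2,\dots$, and let $\Pi_D$ be the projection onto $\mathcal H_D=\operatorname{Span}\{\phi_1,\dots,\phi_D\}$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $^*$ denotes the adjoint. We write $\Phi$ and $\varphi$ for the standard normal law and density, and $\nu(f)=\int f\,d\nu$.

We observe
$$Y_i=\mu_i+\epsilon_i,\qquad 1\le i\le n, \tag{2.1}$$
where the $\mu_i$ are deterministic and the $\epsilon_i$ are i.i.d. $N(0,\Sigma)$. The operator $\Sigma$ is unknown, injective and of trace class. Let $K=\#\{i<n:\mu_i\ne\mu_{i+1}\}$. The ADS is
$$\mathbb S=\operatorname{Span}\{\mu_{i+1}-\mu_i:1\le i<n\},$$
and its dimension is $q$. It is the range of $\Delta=n^{-1}\sum_i(\mu_i-\bar\mu)\otimes(\mu_i-\bar\mu)$. The sample covariance operator $M_n$ estimates $M=\Sigma+\Delta$. The estimator of Yu et al. uses the leading eigenfunctions of
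$$\Delta_n=M_n-\frac1{2n}\sum_{i<n}(Y_{i+1}-Y_i)\otimes(Y_{i+1}-Y_i).$$

We repeatedly use Stein's identity. If $f$ is a smooth function of finitely many basis coefficients of the data, and $f$ and its derivatives have polynomial growth, then
$$E(\epsilon_i f)=\Sigma\,E(\nabla_i f), \tag{2.2}$$
where $\nabla_i$ is the gradient with respect to $Y_i$.

### 2.2 Information for ADS

In this section all parameters may vary with $n$, while $q\ge1$ is fixed.

**Assumption 2.1.** We have $\mu_i=\mu_{n,0}+V_na_{n,i}$ with $a_{n,i}\in\mathbb R^q$. The linear maps $V_n:\mathbb R^q\to\mathcal H$ converge to an isometry $V$. The error covariances $\Sigma_n$ converge in trace norm to an injective $\Sigma$.

**Assumption 2.2.** For some $c>0$, $\sup_n n^{-1}\sum_i\exp(c|a_{n,i}|)<\infty$. For every $L$, the empirical law of the windows $(a_{n,i+1},\dots,a_{n,i+L})$ converges weakly to the law of $(a_1,\dots,a_L)$. Here $(a_i)_{i\in\mathbb Z}$ is a stationary process with mean zero and $\Lambda=E(a_0a_0^\top)\succ0$.

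**Remark 2.1.** Given the moment bound, the window laws always converge along a subsequence. The limit need not be ergodic. For example, finitely many segments give a process that is constant in time. Neither assumption restricts the segment lengths.

Let $P_n$ be the projection onto the range of $V_n$, which equals $\mathbb S$ for large $n$. Put $Q_n=I-P_n$ and $Q=I-VV^*$. The *limit model* is $Y_i=Va_i+\epsilon_i$, $i\in\mathbb Z$, with $N(0,\Sigma)$ errors independent of $(a_i)$.

Take $D$ so large that $V_D=\Pi_DV$ is injective, and let $\Sigma_D$ be the compression of $\Sigma$ to $\mathcal H_D$. Define
$$\Omega_D=(V_D^*\Sigma_D^{-1}V_D)^{-1},\qquad B_D=\Sigma_D^{-1}V_D\Omega_D,\qquad X_i=B_D^*Y_i=a_i+e_i .$$
The $e_i$ are i.i.d. $N(0,\Omega_D)$. Among functions of $\Pi_DY_i$, the statistic $X_i$ is sufficient for $a_i$. Write $X=(X_j)_{j\in\mathbb Z}$ and set
$$\xi=\Omega_D^{-1}E(e_0\mid X),\qquad J_D=E(\xi\xi^\top).$$
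Gaussian integration by parts gives
$$E\{\xi f(X)\}=E\{\partial f/\partial X_0\}. \tag{2.3}$$
Thus $J_D$ is the Fisher information of $X_0$ given the rest of the sequence.

**Definition 2.1.** The *ADS information* is $\mathcal I=\lim_{D\to\infty}\mathcal I_D$, where
$$\mathcal I_D=\operatorname{Cov}(X_0)-J_D^{-1}.$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, $0\preceq\mathcal I_D\preceq\mathcal I_{D+1}\preceq\Lambda$, so the limit exists. If $\limsup K/n<1$, then $\mathcal I_D\succ0$. If $K=o(n)$, then $\mathcal I_D=\Lambda$.*

**Remark 2.2.** Suppose $q=1$ and the limit process has segments of length $L$ with independent $N(0,\Lambda)$ levels. For $L\geq 2$ the positions of the segments are determined by $X$. Hence $J_D$ is a diagonal entry of $(\Omega_DI_L+\Lambda\mathbf 1\mathbf 1^\top)^{-1}$, and
$$\mathcal I_D=\frac{(L-1)\Lambda^2}{\Omega_D+(L-1)\Lambda}.$$
This vanishes at $L=1$ and increases to $\Lambda$.

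### 2.3 Estimation of ADS and Its Dimension

By (2.2), a function whose gradient in $Y_i$ has mean zero is uncorrelated with $\epsilon_i$, whatever $\Sigma$ is. Regressing $Y_i$ on such functions removes the noise without estimating its covariance.

Fix integers $r$ and $D$. For a function $f$ of $2r+1$ consecutive curves, write $f_i=f(Y_{i-r},\dots,Y_{i+r})$. Let $\mathbb E_n$ denote the average over $r<i\le n-r$.

**Algorithm 1** (estimation of ADS).

1. Form the linear space of polynomials $f$ of degree at most $r$ in the first $D$ coefficients of these curves that satisfy $\mathbb E_nf_i=0$ and $\mathbb E_n\nabla_if_i=0$.
2. Regress $Y_i$ on this space by least squares, obtaining fitted curves $\hat Y_i$. Put $\Gamma_n=\mathbb E_n(\hat Y_i\otimes\hat Y_i)$.
3. Let $\hat q$ be the number of eigenvalues of $\Gamma_n$ above $n^{-1/2}$. Let $\hat P$ be the projection onto the corresponding eigenfunctions.

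When $\mathcal I\succ0$, define
$$G=N\mathcal I^{-1/2}V^*+V\mathcal I^{-1/2}N^*,$$
where $N:\mathbb R^q\to\mathcal H$ has independent $N(0,Q\Sigma Q)$ columns. Then
$$E\|G\|_{HS}^2=2\operatorname{tr}(Q\Sigma Q)\operatorname{tr}(\mathcal I^{-1}). \tag{2.4}$$

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal I\succ0$. For all sufficiently large fixed $r$ and $D$, we have $\Pr(\hat q=q)\to1$ and*
$$\sqrt n(\hat P-P_n)\xrightarrow{\mathcal D}G_{r,D}$$
*in the space of Hilbert–Schmidt operators, where $G_{r,D}$ is centred Gaussian. Moreover, $G_{r,D}\xrightarrow{\mathcal D}G$ whenever $r,D\to\infty$ with $r\operatorname{tr}\{(I-\Pi_D)(\Sigma+VV^*)\}\to0$.*

**Theorem 2.3.** *Fix a limit model arising from Assumptions 2.1 and 2.2, with $\mathcal I\succ0$. Let $\tilde P_n$ be any estimators, and let $\ell\ge0$ be bounded, continuous and nondecreasing. There is a sequence of models satisfying both assumptions with this limit, and with $\limsup K/n\le\Pr(a_0\ne a_1)$, for which*
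$$\liminf_n E\,\ell\big(\sqrt n\|\tilde P_n-P_n\|_{HS}\big)\ge E\,\ell(\|G\|_{HS}).$$

**Remark 2.3.** Theorem 2.2 applies to every sequence with the given limit. The two theorems therefore identify the local minimax risk exactly. When $K=o(n)$, it is the risk of the regression estimator that knows every $a_{n,i}$. The sufficient reduction can also be recovered without $\Sigma$, because
$$B_D=M_D^{-1}V_D(V_D^*M_D^{-1}V_D)^{-1},\qquad M_D=\operatorname{Cov}(\Pi_DY_0).$$

**Remark 2.4.** Up to end terms, $\Delta_n$ is the symmetrized lag-one autocovariance. For $q=1$ and $V=v$, it thus uses the instrument $\langle v,Y_{i-1}+Y_{i+1}-2\bar\mu\rangle/2$. With bounded means and fixed $K$, formula (S.3) below shows that the second moment of its limiting error is at least $1+\langle v,\Sigma v\rangle/(2\Lambda)$ times (2.4). For the means $v,v,-v,-v,\dots$, we have $\Delta_n\to0$ in probability, although $\mathcal I=\Lambda=1$.

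## 3 ADS-based Test and the Sharp Threshold

We now let $K/n$ tend to one. Fix $\theta>0$. Let $D=D_n\ge2$ and $\kappa=\kappa_n$ satisfy $\max(D,\log n)\le\kappa=n^{o(1)}$. Write $P$ for the projection onto $\mathbb S$.

**Definition 3.1.** The class $\mathcal M_n(p,\theta)$ consists of the models (2.1) such that:

- (a) $\mu_i=\mu_{i+1}$ for at least $p(n-1)$ indices $i$;
- (b) $\max_i\|\mu_i-\bar\mu\|\le\kappa$, $\operatorname{tr}\Sigma\le\kappa$ and $\Sigma_D\succeq\kappa^{-1}I$;
- (c) for each $u\in\mathbb S$ there is $\alpha\in\mathcal H_D$ with $P\alpha=u$ and $\langle\alpha,\Delta\alpha\rangle\ge\theta\langle\alpha,\Sigma\alpha\rangle$.

**Remark 3.1.** Condition (c) asks for signal-to-noise ratio $\theta$ in every direction of ADS. For $q=1$, it reads $n^{-1}\sum_i\|\Sigma_D^{-1/2}\Pi_D(\mu_i-\bar\mu)\|^2\ge\theta$. The jumps need not lie in $\mathcal H_D$, and $q$ is unknown and may grow. The class contains the models of $H_0:K=0$ that satisfy (b).

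### 3.1 Construction of the Statistic

For $\rho\in(0,1)$, put $s=\sqrt{1-\rho^2}$ and $\tau=\rho/(1+s)$, so that $\log(1/\tau)=\operatorname{artanh}(s)$. Let $h_j$ be the orthonormal Hermite functions on $\mathbb R$, and put
$$H_j(x)=s^{-1/4}h_j(x/\sqrt s),\qquad Uf(y)=Ef(\sqrt\rho\,y+\sqrt{1-\rho}\,Z),\quad Z\sim\Phi .$$
With $g_j=UH_j-\Phi(H_j)$ and $\omega_j(y)=(1+\tau^{-j}e^{-y^2/2})^{-1}$, define
$$\psi_j(y)=\frac1{\varphi(y)}\int_y^\infty g_j(x)\varphi(x)\,dx,\qquad \chi_j(y)=\frac{y\,\omega_j(y)}{1+y^2}.$$
Let $\Psi_n$ contain these functions for $0\le j\le n$ and all rational $\rho\in(0,1)$ with denominator at most $n$. Each is rescaled so that
$$\|\psi\|_*:=\|\psi\|_\infty+\|\psi'\|_\infty+\|\psi''\|_\infty=1.$$
Let $\mathcal N_n$ be a smallest $n^{-2}$-net of $\{\alpha\in\mathcal H_D:\|\alpha\|\le\kappa\}\times[0,1]$.

**Algorithm 2** (test and estimator for very frequent changes).

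1. Put $d_i=(Y_{i+1}-Y_i)/\sqrt2$, and draw independent standard normal variables $Z_i$.
2. For $(\alpha,\sigma)\in\mathcal N_n$ and $\psi\in\Psi_n$, put $y_i=\langle\alpha,d_i\rangle+\sigma Z_i$ and compute
$$b_n=\frac1{n-1}\sum_{i<n}\{d_i\psi(y_i)-M_n\alpha\,\psi'(y_i)\},$$
$$v_n=\frac1{n-1}\sum_{i<n}(\psi^2+\psi'^2)(y_i),\qquad t_n=\kappa^7\Big(\sqrt{\frac{v_n}n}+\frac1n\Big).$$
3. Choose a subspace of smallest dimension that lies within distance $t_n$ of $b_n$ for all $(\alpha,\sigma,\psi)$. Call its dimension $\check q$ and its projection $\check P$.
4. Reject $H_0$ if $\check q\ge1$.

The algorithm uses $D$ and $\kappa$, but not $p$, $\theta$ or $q$.

### 3.2 The Threshold

Recall that $c(\theta)=\pi s\operatorname{artanh}(s)$, with $s$ evaluated at $\rho=\theta/(1+\theta)$.

**Theorem 3.1.** *Let $p_n\to0$ and $c'>c(\theta)$. For all large $n$ and every model in $\mathcal M_n(p_n,\theta)$, with probability at least $1-1/n$,*
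$$\check q\le q\qquad\text{and}\qquad\|\check P-P\|^2\le\kappa^{20}\,n^{-1}\exp(c'/p_n^2).$$

**Theorem 3.2.** *Let $p_n\to0$ and $0<c'<c(\theta)$. For any estimators $\tilde P_n$,*
$$\liminf_n\ \sup\ \Pr\Big[\|\tilde P_n-P\|^2\ge\tfrac14\min\{1,\ n^{-1}\exp(c'/p_n^2)\}\Big]\ge\frac12,$$
*where the supremum is over the models in $\mathcal M_n(p_n,\theta)$ with $q=1$.*

Let $\mathcal R_n=\inf_{\tilde P}\sup_{\mathcal M_n(p_n,\theta)}E\|\tilde P-P\|^2$ be the minimax risk.

**Theorem 3.3.** *Let $p_n\to0$.*

- *If $\liminf p_n^2\log n>c(\theta)$, then $\mathcal R_n=n^{-1+o(1)}\exp\{c(\theta)/p_n^2\}\to0$. Uniformly over the class, $\Pr(\check q=q)\to1$, so both error probabilities of the test tend to zero.*
- *If $\limsup p_n^2\log n<c(\theta)$, then $\liminf\mathcal R_n\ge1/8$. For every test of $H_0$ within the class, the sum of the two maximal error probabilities has lower limit at least one.*

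**Remark 3.2.** We have $c(1)\approx3.58$, $c(10)\approx0.58$, and $c(\theta)\sim2\pi/\theta$ as $\theta\to\infty$. Theorem 3.2 shows that the uniform root-$n$ rate is lost however slowly $p_n$ tends to zero. Theorem 3.1 shows that the total covariance and the empirical law of the adjacent differences already attain the best exponent.

**Remark 3.3.** The threshold comes from knowing the shape of the errors but not their covariance. If $\Sigma$ were known, $M_n-\Sigma$ would estimate $\Delta$ for every $K$. If the error law were arbitrary, rare i.i.d. spikes could belong either to the means or to the errors, and no fixed $p<1$ would suffice.

## 4 Conclusion

Under independent Gaussian errors with a common covariance, estimating ADS requires neither long segments nor an estimate of the noise covariance. Under Assumptions 2.1 and 2.2, its best accuracy is governed by the information $\mathcal I$. On the class of Definition 3.1, the number of changes it tolerates is governed by $c(\theta)$.

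Several questions remain. The truncation levels that bring Algorithm 1 close to the bound depend on the model, and we have not proved a data-driven rule for them. Algorithm 2 searches a net of size $n^{O(D)}$ with conservative tolerances, so it establishes the threshold without being a practical method. The boundary case $p_n^2\log n\to c(\theta)$ is not resolved. Serially dependent errors and segment-specific covariances are not covered.

## Supplementary Material

### S.1 Proof of Theorem 2.1

Expectations in this subsection refer to the limit model. Let $L^2(X)$ be the space of square-integrable functions of $X$, and put
$$\mathcal Z=\{f\in L^2(X):Ef=0,\ E(f\xi)=0\}.$$
We have $E\xi=0$ and $E(\xi X_0^\top)=I_q$. Hence $J_D$ is nonsingular, and the coordinatewise projection of $X_0$ onto $\mathcal Z$ is $X_0-J_D^{-1}\xi$. Its covariance is $\mathcal I_D$. Every $f\in\mathcal Z$ is orthogonal to $e_0$, so this is also the projection of $a_0$. Thus $0\preceq\mathcal I_D\preceq\Lambda$.

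*Polynomial approximation.* Let $\mathcal Z_{r,D}$ consist of the polynomials of degree at most $r$ in $\Pi_DY_{-r},\dots,\Pi_DY_r$ with $Ef=0$ and $E\nabla_0f=0$. By (2.2), the last condition is equivalent to $E(f\,\Pi_D\epsilon_0)=0$. Let $\psi^{r,D}$ be the projection of $a_0$ onto $\mathcal Z_{r,D}$, and let $\mathcal I_{r,D}$ be its covariance. The spaces are nested, so $\mathcal I_{r,D}$ increases in both indices.

Write $\Pi_DY_i=V_DX_i+\epsilon_i^\circ$, where $\epsilon_i^\circ=\Pi_D\epsilon_i-V_De_i$. Since $\Sigma_DB_D=V_D\Omega_D$, the sequence $\epsilon^\circ$ is independent of $(a,e)$. For $f\in\mathcal Z_{r,D}$, the function $\bar f=E(f\mid a,e)$ is therefore a polynomial of degree at most $r$ in $X_{-r},\dots,X_r$. It has mean zero and is orthogonal to $e_0$ and $\epsilon_0^\circ$, so $\bar f\in\mathcal Z_{r,D}$.

By Jensen's inequality, $\bar f$ is at least as close as $f$ to each coordinate of $a_0$. Uniqueness of projections shows that $\psi^{r,D}$ is a polynomial in $X$ alone. It is thus the projection of $a_0$ onto those polynomials of degree at most $r$ in $X_{-r},\dots,X_r$ that lie in $\mathcal Z$.

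Any finite set of the $X_j$ has an exponential moment, so polynomials are dense in $L^2(X)$. Since $\mathcal Z$ is closed and has finite codimension, the polynomials in $\mathcal Z$ are dense in $\mathcal Z$. Consequently
$$\mathcal I_{r,D}\uparrow\mathcal I_D\ \ (r\to\infty),\qquad \mathcal I_D\preceq\mathcal I_{D+1},\qquad\mathcal I_{r,D}\to\mathcal I\ \ (r,D\to\infty). \tag{S.1}$$

*Positivity.* The portmanteau theorem gives $\Pr(a_0=a_1)\ge\limsup(1-K/n)$. Suppose $x^\top\mathcal I_Dx=0$ for some $x\ne0$. Then $x^\top X_0=x^\top J_D^{-1}\xi$, and
$$\gamma:=x^\top J_D^{-1}x=x^\top(\Lambda+\Omega_D)x.$$
Put $W=x^\top(X_0-X_1)$. Apply (2.3) and its time shift to $e^{\mathrm itW}$ and subtract. This gives $E(We^{\mathrm itW})=2\mathrm it\gamma\,Ee^{\mathrm itW}$, so $W\sim N(0,2\gamma)$. Dividing characteristic functions yields $x^\top(a_0-a_1)\sim N(0,2x^\top\Lambda x)$. This law has no atom, which is impossible if $\limsup K/n<1$.

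If $K=o(n)$, the process $(a_i)$ is constant in time, and the law of large numbers recovers $a_0$ from $X$. Then $\xi=\Omega_D^{-1}e_0$ and $\mathcal I_D=\Lambda$. ∎

### S.2 Proof of Theorem 2.2

The algorithm is translation invariant, so take $\mu_{n,0}=0$. By (S.1), $\mathcal I_{r,D}\succ0$ for all large $r$ and $D$.

The averages below involve $2r$-dependent terms that are polynomial in a window of $(a_{n,i},\epsilon_i)$. Each is within $O_p(n^{-1/2})$ of its expectation. That expectation converges to its value in the limit model, by Assumptions 2.1 and 2.2 and uniform integrability.

*Linearization.* Let $f$ be the vector formed by an orthonormal basis of $\mathcal Z_{r,D}$, and put $A=E(a_0f^\top)$. Then $\psi:=\psi^{r,D}=Af$ and $AA^\top=\mathcal I_{r,D}$. Both $\mathcal Z_{r,D}$ and the space in Algorithm 1 are complements of the affine functions of the central curve's coefficients. A basis of the latter space is therefore
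$$\hat f_i=f_i-\mathbb E_nf_j-(\mathbb E_n\nabla_jf_j)^*(Y_i-\mathbb E_nY_j).$$
Here $\mathbb E_nf_j$ and $\mathbb E_n\nabla_jf_j$ are $o_p(1)$.

Put $\hat A=\mathbb E_n(Y_i\hat f_i^\top)$. By (2.2), $\hat A\to VA$ in probability. Hence
$$\Gamma_n=\hat A(\mathbb E_n\hat f_i\hat f_i^\top)^{-1}\hat A^*\xrightarrow{p}V\mathcal I_{r,D}V^*.$$
Let $\zeta_i=Q_n(\epsilon_if_i^\top-\Sigma_n\nabla_if_i)$. Since $Q_nY_i=Q_n\epsilon_i$,
$$\begin{aligned}
Q_n\hat A&=\mathbb E_n\zeta_i-Q_n(\mathbb E_n\epsilon_i)(\mathbb E_nf_i)^\top-Q_n\big[\mathbb E_n\{\epsilon_i\otimes(Y_i-\mathbb E_nY_j)\}-\Sigma_n\big]\mathbb E_n\nabla_if_i\\
&=\mathbb E_n\zeta_i+o_p(n^{-1/2}).
\end{aligned}$$
By (2.2), each $\zeta_i$ has mean exactly zero, whatever the means are. Thus $Q_n\hat A=O_p(n^{-1/2})$ and $\|Q_n\Gamma_nQ_n\|=O_p(n^{-1})$. The last quantity bounds the $(q+1)$th eigenvalue of $\Gamma_n$, so $\Pr(\hat q=q)\to1$.

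Let $\Gamma_n^-$ invert $\Gamma_n$ on its leading $q$-dimensional eigenspace and vanish on the complement. When $\hat q=q$, we have $\hat P=\Gamma_n\Gamma_n^-$. Also $\Gamma_n^-\to V\mathcal I_{r,D}^{-1}V^*$ in probability. Therefore
$$Q_n\hat P=(\mathbb E_n\zeta_iA^\top)\,\mathcal I_{r,D}^{-1}V^*+o_p(n^{-1/2}). \tag{S.2}$$
For projections of equal rank, $\hat P-P_n=Q_n\hat P+\hat PQ_n+O(\|Q_n\hat P\|_{HS}^2)$.

The $\zeta_i$ are $2r$-dependent with bounded average fourth moment, and their averaged lag covariance operators converge in trace norm. Lyapunov's theorem for finitely dependent arrays gives convergence of finite-dimensional projections. The trace-norm convergence gives tightness. So $\sqrt n\,\mathbb E_n\zeta_iA^\top$ tends to a centred Gaussian map $\Xi:\mathbb R^q\to\mathcal H$. By (S.2), $G_{r,D}$ is $\Xi\mathcal I_{r,D}^{-1}V^*$ plus its adjoint.

*The limiting covariance.* Let $u,u'$ be in the range of $Q$. Let $\psi_{j,l}$ denote coordinate $l$ of $\psi$ evaluated at time $j$. Two integrations by parts give
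$$\begin{aligned}
\operatorname{Cov}(\langle u,\Xi_l\rangle,\langle u',\Xi_{l'}\rangle)={}&\langle u,\Sigma u'\rangle E(\psi_{0,l}\psi_{0,l'})\\
&+\sum_jE\big\{\langle\Sigma u',\nabla_j\psi_{0,l}\rangle\langle\Sigma u,\nabla_0\psi_{j,l'}\rangle\big\}.
\end{aligned} \tag{S.3}$$
By Cauchy–Schwarz and stationarity, the second term defines an operator with trace norm at most $q\sum_{j,l}E\|Q\Sigma\nabla_j\psi_{0,l}\|^2$.

By Section S.1, $\psi$ depends only on $X$, so $\nabla_j\psi_{0,l}=B_D\,\partial\psi_{0,l}/\partial X_j$. Given $a$, it is a polynomial of degree at most $r$ in the Gaussian variables $e_j$. Its Hermite expansion gives
$$\sum_{j,l}E\,\big|\Omega_D^{1/2}\,\partial\psi_{0,l}/\partial X_j\big|^2\le rE|\psi|^2\le r\operatorname{tr}\Lambda.$$
Since $QV=0$ and $\Pi_D\Sigma B_D=V_D\Omega_D$, we have $Q\Sigma B_D=Q(I-\Pi_D)(\Sigma B_D-V\Omega_D)$. Using $B_D^*\Sigma B_D=\Omega_D$, we obtain
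$$\|Q\Sigma B_D\Omega_D^{-1/2}\|\le\|(I-\Pi_D)\Sigma^{1/2}\|+\|(I-\Pi_D)V\|\,\|\Omega_D\|^{1/2}.$$
The matrices $\Omega_D$ decrease with $D$. Hence the second term of (S.3) has trace norm $O(r\operatorname{tr}\{(I-\Pi_D)(\Sigma+VV^*)\})$. Together with (S.1), this shows that the covariance of $\Xi$ tends to $\mathcal I\otimes Q\Sigma Q$ in trace norm. Thus $G_{r,D}\xrightarrow{\mathcal D}G$. ∎

### S.3 Proof of Theorem 2.3

Fix $D$ with $\mathcal I_D\succ0$, and fix integers $L$ and $d$. Replace $V$ by $V_D$ and $\Sigma$ by
$$\Sigma'=\Pi_D\Sigma\Pi_D+(I-\Pi_D)\Sigma(I-\Pi_D).$$
This leaves $B_D$, $\Omega_D$ and $\mathcal I_D$ unchanged. Let $Q'$ project onto the orthogonal complement of the range of $V_D$. Let the columns of $W:\mathbb R^d\to\mathcal H$ be the leading eigenfunctions of $Q'\Sigma'Q'$, scaled so that $W^*\Sigma'W=I_d$.

Because $\Sigma'B_D=V_D\Omega_D$ and $W^*V_D=0$, an $N(0,\Sigma')$ error decomposes as
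$$\epsilon_i=V_De_i+\Sigma'Wz_i+\epsilon_i'',$$
where $e_i=B_D^*\epsilon_i$, $z_i=W^*\epsilon_i$ and $\epsilon_i''$ are independent.

*A parametric submodel.* For small $d\times q$ matrices $T_1$ and $T_2$, consider
$$Y_i=V_DX_i+\Sigma'WZ_i+\epsilon_i'',\qquad X_i=a_i+e_i,\qquad Z_i=z_i+T_1a_i+T_2e_i .$$
Given $(a_i)$, this is a model (2.1) with loading map $V_D+\Sigma'WT_1$ and errors $(I+\Sigma'WT_2B_D^*)\epsilon_i$. Draw the $a_i$ in independent blocks, each distributed as $(a_1,\dots,a_L)$. Reveal $(X_i,Z_i,\epsilon_i'')$ on $\lceil n/L\rceil$ complete blocks, which can only reduce the risk.

If $a$ were also observed, this would be a Gaussian regression, differentiable in quadratic mean at $T_1=T_2=0$. That property survives marginalization, with the scores replaced by their conditional expectations (Le Cam and Yang, 1988). The block scores are therefore $\sum_iZ_i\hat a_i^\top$ and $\sum_iZ_i\hat e_i^\top$, where hats denote conditional expectations given $X_1,\dots,X_L$. The information per observation is
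$$I_d\otimes\frac1L\sum_{i=1}^L\operatorname{Cov}\begin{pmatrix}\hat a_i\\ \hat e_i\end{pmatrix}.$$
By martingale convergence, the second factor tends as $L\to\infty$ to the covariance of $(X_0-\Omega_D\xi,\ \Omega_D\xi)$. The Schur complement of its second block is $\mathcal I_D$. So for large $L$ the information is nonsingular, and the efficient information for $T_1$ is $I_d\otimes\mathcal I_D^{(L)}$ with $\mathcal I_D^{(L)}\to\mathcal I_D$.

The target projections lie in a fixed finite-dimensional space of operators, onto which we may project the estimator. Their derivative at zero sends $T_1$ to $Q'\Sigma'WT_1V_D^+$ plus its adjoint, where $V_D^+$ is the Moore–Penrose inverse. The efficient Gaussian limit is thus
$$G'=N'(\mathcal I_D^{(L)})^{-1/2}V_D^++\text{adjoint},$$
where $N'$ has independent columns whose covariance is the rank-$d$ truncation of $Q'\Sigma'Q'$.

Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For each $\eta>0$, it gives a finite set of values of $\sqrt n(T_1,T_2)$ over which the maximal risk is eventually at least $E\ell(\|G'\|_{HS})-\eta$.

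*Passage to deterministic means.* With probability tending to one, the drawn sequence has three properties:

- $K/n\le\Pr(a_0\ne a_1)+2/L$;
- $n^{-1}\sum_ie^{c|a_i|}\le Ee^{c|a_0|}+1$;
- for each $j\le L$, the empirical law of its windows of length $j$ is within Prokhorov distance $2j/L$ of the law of $(a_1,\dots,a_j)$.

Since $\ell$ is bounded, some deterministic sequence with these properties has risk at least the averaged risk minus $o(1)$.

Finally let $\eta\to0$ and $D\to\infty$, with $L$ and $d$ growing fast enough relative to $D$. Then $G'\xrightarrow{\mathcal D}G$, $V_D\to V$, and $\Sigma'\to\Sigma$ in trace norm. Passing through these choices slowly enough in $n$ gives the required sequence of models. ∎

### S.4 An Atom Forces a Departure from Normality

From now on, constants $C$ may depend on fixed quantities such as $\rho$, but not on $n$, $j$ or $k$.

Each $H_j$ is a polynomial of degree $j$ times $w(x)=e^{-x^2/(2s)}$. Standard properties of Hermite functions give $\|H_j\|_\infty\le C$, $|\int H_j|\le C$, $\|H_j\|_1\le C\sqrt{j+1}$, and
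$$H_j'=\frac{\sqrt j\,H_{j-1}-\sqrt{j+1}\,H_{j+1}}{\sqrt{2s}}. \tag{S.4}$$
Mehler's formula states that
$$\sum_j\tau^jh_j(x)h_j(x')=\frac{1}{\sqrt{\pi(1-\tau^2)}}\exp\Big\{-\frac{(1+\tau^2)(x^2+x'^2)-4\tau xx'}{2(1-\tau^2)}\Big\}.$$
We have $2\tau/(1+\tau^2)=\rho$ and $(1-\tau^2)/(1+\tau^2)=s$. So the standard bivariate normal density with correlation $\rho$ equals
$$\sum_j\lambda_jH_j(x)H_j(x'),\qquad\lambda_j=\lambda_0\tau^j,\quad\lambda_0>0.$$
The operator $U$ is self-adjoint on $L^2(\Phi)$, and $U^2$ is conditional expectation under this bivariate law. Hence
$$\varphi\,U^2H_j=\lambda_jH_j,\qquad\Phi\{(UH_j)^2\}=\lambda_j. \tag{S.5}$$
For a finite measure $\nu$, define $F_\nu$ by $F_\nu(f)=\nu(Uf)$. When $\nu$ is a probability, $F_\nu$ is the law of $\sqrt\rho\,x+\sqrt{1-\rho}\,Z$ with $x\sim\nu$.

**Lemma S.1.** *Fix $\rho\in(0,1)$ and $\eta>0$, and let $k$ be large. Let $\nu$ be any probability measure with $\nu\{0\}\ge(1+\eta)\sqrt{\pi s/(2k)}$, and put $F=F_\nu$. Then for some $j<2k$ and some $\psi\in\{\psi_j,\chi_j\}$,*
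$$|F(y\psi-\psi')|\ge k^{-C}\tau^k\Big\{\sqrt{F(\psi^2+\psi'^2)}+\tau^k\|\psi\|_*\Big\}.$$

*Proof.* **Step 1: some $F(g_j)$ is large.** Let $p_j$ be the orthonormal polynomials for the weight $w$. Then $p_j(0)=0$ for odd $j$, and $p_{2l}(0)^2=(2\pi s)^{-1/2}\binom{2l}{l}4^{-l}$. Put
$$T(x)=\frac{\sum_{j<k}p_j(0)p_j(x)}{\sum_{j<k}p_j(0)^2},\qquad f=\frac{\varphi(0)\,T^2w}{\varphi}.$$
We have $f\ge0$ and $f(0)=1$. By Stirling's formula,
$$\Phi(f)=\frac{\varphi(0)}{\sum_{j<k}p_j(0)^2}\sim\sqrt{\frac{\pi s}{2k}}.$$
Thus $\nu(f)-\Phi(f)\ge1/k$ for large $k$.

Now $f\varphi=\sum_{j\le2k-2}c_jH_j$, where $|c_j|\le\|H_j\|_\infty\Phi(f)\le C$. By (S.5), $f=\sum_jc_j\lambda_j^{-1}U^2H_j$. Hence $\nu(f)-\Phi(f)=\sum_jc_j\lambda_j^{-1}F(g_j)$. Also $y\psi_j-\psi_j'=g_j$. So for some $j<2k$,
$$|F(y\psi_j-\psi_j')|\ge\frac{\tau^j}{Ck^2}. \tag{S.6}$$
Fix this $j$.

**Step 2: an envelope for $\psi_j$.** The standard bounds for Stein's equation (Chen et al., 2011, Lemma 2.4) give
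$$\|\psi_j\|_\infty+\|\psi_j'\|_\infty\le4\|g_j\|_\infty\le C,\qquad\|\psi_j''\|_\infty\le2\|g_j'\|_\infty\le C\sqrt k.$$
Since $g_j'=\sqrt\rho\,UH_j'$, (S.4) and (S.5) give $\Phi(g_j^2)\le\lambda_j$ and $\Phi(g_j'^2)\le Ck\tau^j$.

It follows that $g_j^2\varphi\le Ck\tau^j$ everywhere. On $[-1,1]$ this is Sobolev's inequality. Outside that interval, the outward derivative of $g_j^2\varphi$ is at most $2|g_jg_j'|\varphi$, whose integral is at most $Ck\tau^j$.

As $\Phi(g_j)=0$, the integral defining $\psi_j(y)$ may be taken, up to sign, over the tail that does not contain zero. Cauchy–Schwarz and the bound on Mills' ratio then give $\psi_j^2\varphi\le C\tau^j$.

Where $\tau^je^{y^2/2}\le1$, we have $y^2\le Ck$, and we use these bounds with $\psi_j'=y\psi_j-g_j$. Elsewhere $\omega_j\ge1/2$, and we use the uniform bounds. In both regions,
$$\psi_j^2+\psi_j'^2\le Ck\,\omega_j. \tag{S.7}$$

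**Step 3: heavy tails are detected by $\chi_j$.** From $\omega_j'=y\omega_j(1-\omega_j)$ and $(1+y^2)(1-\omega_j)\le Ck$, we get $\chi_j^2+\chi_j'^2\le C\omega_j$ and $\|\chi_j\|_*\le Ck$. Direct calculation gives
$$y\chi_j-\chi_j'=\frac{y^2\omega_j^2}{1+y^2}+\frac{(y^2-1)\,\omega_j}{(1+y^2)^2}.$$
For $|y|\le2$, this is at least $-\omega_j\ge\omega_j-15\tau^j$. For $|y|>2$, both terms are positive. In that region, if $\omega_j\ge1/2$, the first term is at least $2\omega_j/5$. Otherwise $y^2\le Ck$, and the second term is at least $\omega_j/(Ck)$. Thus, for some $C_1\ge1$,
$$y\chi_j-\chi_j'\ge\frac{\omega_j}{C_1k}-15\tau^j .$$

If $F(\omega_j)\ge30C_1k\tau^j$, then
$$F(y\chi_j-\chi_j')\ge\frac{F(\omega_j)}{2C_1k},\qquad F(\chi_j^2+\chi_j'^2)\le CF(\omega_j).$$
Since $F(\omega_j)\ge\tau^{2k}$, the lemma holds with $\chi_j$.

Otherwise, (S.7) gives $F(\psi_j^2+\psi_j'^2)\le Ck^2\tau^j$. By (S.6) and $\tau^{j/2}\ge\tau^k$, the lemma holds with $\psi_j$. ∎

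### S.5 Proof of Theorem 3.1

For any $(\alpha,\sigma,\psi)$, put $v=Ev_n$ and
$$b=\frac1{n-1}\sum_{i<n}E\{d_i\psi(y_i)-M\alpha\,\psi'(y_i)\}.$$
Since $d_i$ has covariance $\Sigma$, Stein's identity gives
$$b=\frac1{n-1}\sum_{i<n}\{(Ed_i)E\psi(y_i)-\Delta\alpha\,E\psi'(y_i)\}\in\mathbb S. \tag{S.8}$$

*Concentration.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994). A sum of independent centred vectors, with norms at most $B$ and total second moment at most $S$, has norm at most $C(\sqrt{Sx}+Bx)$ with probability at least $1-2e^{-x}$.

Take $x=\kappa^3$, and note that $\log(|\mathcal N_n||\Psi_n|)\le C\kappa^2$. By Gaussian concentration, each of $\|d_i\|$ and $\|Y_i-\bar\mu\|$ exceeds $3\kappa^2$ with probability at most $e^{-x}$. Truncating at this level changes the expectations below by less than $1/n$.

Apply Bernstein's inequality to odd and even $i$ separately. With probability at least $1-1/n$, simultaneously over $\mathcal N_n\times\Psi_n$,
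$$|\sqrt{v_n}-\sqrt v|\le C\sqrt{x/n},\qquad\|M_n-M\|\le C\kappa^4\sqrt{x/n},$$
$$\|b_n-b\|\le C\kappa^3\Big(\sqrt{\frac{vx}n}+\frac xn\Big)+\kappa\|M_n-M\|\sqrt{v_n}.$$
Here we used $\|M\alpha\|\le2\kappa^3$. For large $n$, these inequalities imply
$$\|b_n-b\|\le t_n\le\kappa^9(\sqrt{v/n}+1/n).$$

Work on this event. By (S.8), $\mathbb S$ is feasible in step 3 of the algorithm, so $\check q\le q$. Let $u$ be a unit vector with $\check Pu=0$. Then $|\langle u,b\rangle|\le2t_n$ on the net. Both $b$ and $\sqrt v$ are $C\kappa^4$-Lipschitz in $(\alpha,\sigma)$. So for all $\alpha\in\mathcal H_D$ with $\|\alpha\|\le\kappa$, all $\sigma\in[0,1]$ and all $\psi\in\Psi_n$,
$$|\langle u,b\rangle|\le3\kappa^9(\sqrt{v/n}+1/n). \tag{S.9}$$

*Choice of direction.* Choose a rational $\rho<\theta/(1+\theta)$ and $\eta>0$ such that $(1+\eta)^2\pi s\log(1/\tau)<c'$. Put
$$k=\big\lceil(1+\eta)^2\pi s/(2p_n^2)\big\rceil.$$
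The claimed error bound is trivial unless it is below one. We may therefore assume $\tau^k\ge n^{-1/2}$, and in particular $2k\le n$.

Suppose $Pu\ne0$. Take $\alpha_0$ from condition (c) with $P\alpha_0=Pu$, and put $\gamma^2=\langle\alpha_0,\Delta\alpha_0\rangle$. By (b) and (c), $\gamma^2\ge\theta\|Pu\|^2/\kappa$.

Set $\alpha=\sqrt\rho\,\alpha_0/\gamma$. Then $\langle\alpha,\Sigma\alpha\rangle\le\rho/\theta\le1-\rho$ and $\|\alpha\|^2\le\kappa$. Set $\sigma^2=1-\rho-\langle\alpha,\Sigma\alpha\rangle$.

Each $y_i$ is now normal with variance $1-\rho$, and at least a fraction $p_n$ of them have mean zero. Their average law is therefore $F=F_\nu$ with $\nu\{0\}\ge p_n$. Integrating by parts in $Z_i$ and using $\sigma^2+\langle\alpha,M\alpha\rangle=1$, we get
$$\langle\alpha,b\rangle=F(y\psi-\psi').$$
By (S.8), $\langle u,b\rangle=\langle\alpha_0,b\rangle$. Lemma S.1 thus supplies $\psi\in\Psi_n$ with
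$$|\langle u,b\rangle|\ge\sqrt{\theta/\kappa}\;\|Pu\|\,k^{-C}\tau^k(\sqrt v+\tau^k).$$
Comparison with (S.9) gives
$$\|Pu\|^2\le C\kappa^{19}k^{C}\tau^{-2k}n^{-1}\le\kappa^{20}n^{-1}\exp(c'/p_n^2).$$

This bounds $\|P(I-\check P)\|^2$. A bound below one forces $\check q\ge q$. For projections of equal rank, $\|\check P-P\|=\|P(I-\check P)\|$. ∎

### S.6 Tied Means That Look Like Noise

**Lemma S.2.** *Fix $\rho\in(0,1)$, an integer $L\ge2$ and $\beta\in(0,1/4)$. As $k\to\infty$ through even integers, there are probability laws $\mathcal L_k$ for $x\in\mathbb R^L$ with the following properties.*

1. *Each coordinate has density $(1+o(1))\varphi$, with the $o(1)$ uniform on $\mathbb R$.*
2. *For $i<L$, $\mathcal L_k(x_i=x_{i+1})\ge(1-2\beta-o(1))\sqrt{\pi s/(4k)}$.*
3. *Let $Z\sim\Phi^{\otimes L}$ be independent of $x$. The density $R$ of $\sqrt\rho\,x+\sqrt{1-\rho}\,Z$ with respect to $\Phi^{\otimes L}$ satisfies $R\ge\beta/2$ and $\|R-1\|_{L^2(\Phi^{\otimes L})}^2\le\tau^{4k}e^{o(k)}$.*

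*Proof.* **Step 1: the quadrature rule.** Write the $k$-point Gauss rule for the weight $w$ as $\sum_lm_lw(x_l)\delta_{x_l}$, and let $m=\sum_lm_l\delta_{x_l}$. Exactness of the rule gives $m(H_j)=\int H_j$ for $j<2k$. We claim that
$$\min_lm_l\ge(1-o(1))\pi\sqrt{s/k},\qquad\max_lm_l\le C,\qquad m(I)\le|I|+C \tag{S.10}$$
for every interval $I$.

The Gauss–Hermite formula is $m_l=2\sqrt{2s}/h_k'(x_l/\sqrt{2s})^2$. The function $h_k'^2+(2k+1-x^2)h_k^2$ has derivative $-2xh_k^2$. Its value at zero is asymptotic to $2\sqrt{2k}/\pi$. This gives the first bound and shows that $m_l$ increases with $|x_l|$. At the largest zero, $|h_k'|$ is of order $k^{1/12}$ (Szegő, 1975, Theorem 8.22.9). This gives the second bound.

For the third, we use the Posse–Markov–Stieltjes inequality (Freud, 1971, Section I.5). Let $t_1<t_2<\cdots$ and $\gamma_1,\gamma_2,\dots$ be the Gauss nodes and weights of a measure $\mu$. If $f$ and all its derivatives are nonnegative, then
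$$\sum_{i<l}\gamma_if(t_i)\le\int_{-\infty}^{t_l}f\,d\mu\le\sum_{i\le l}\gamma_if(t_i).$$
Under $t=x^2$, our rule becomes a Gauss rule with $k/2$ nodes. Taking $f(t)=e^{t/(2s)}$ gives $m((0,x_l))\le x_l\le m((0,x_l])$ at each positive node. By symmetry, $m(I)\le|I|+4\max_lm_l$.

**Step 2: shifts remain accurate.** Let $m_z$ be the translate of $m$ by $z$, and let $\nu_z=\varphi\cdot m_z$. For a finite measure $\nu$, put $e_\nu=dF_\nu/d\Phi-1$. The bivariate expansion in Section S.4 gives
$$\mathcal E(z):=\|e_{\nu_z}\|_{L^2(\Phi)}^2=\sum_j\lambda_jc_j(z)^2,\qquad c_j(z)=m_z(H_j)-\int H_j .$$
We have $|c_j(z)|\le Ck$ for all $j$ and $z$, and $c_j(0)=0$ for $j<2k$. Hence $\mathcal E(0)\le Ck^2\tau^{2k}$.

Since $\int H_j'=0$, the functions $c_j$ also satisfy (S.4). Splitting the resulting sum at $j=2k$ gives
$$|\mathcal E'(z)|\le C\sum_j\sqrt{j+1}\,\lambda_jc_j(z)^2\le C\sqrt k\,\mathcal E(z)+Ck^3\tau^{2k}.$$
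By Grönwall's inequality, there is $\delta$ with $\delta^2=\tau^{2k}e^{o(k)}$ such that
$$\mathcal E(z)\le\delta^2\qquad\text{for }0\le z\le k^{1/4}.$$
In particular, each such $\nu_z$ has total mass $1+O(\delta)$.

**Step 3: averaging over shifts.** Let $z$ be uniform on $[0,k^{1/4}]$. The measure $\bar\nu=E\nu_z$ has density $\varphi\bar m$, where
$$\bar m(x)=k^{-1/4}m([x-k^{1/4},x])\le1+Ck^{-1/4}$$
by (S.10). Its mass tends to one, so $\Phi(|\bar m-1|)\to0$. Using $\int\varphi^2=1/(2\sqrt\pi)$, we obtain
$$E\sum_x\nu_z\{x\}^2\ge\min_lm_l\int\varphi^2\bar m\ge(1-o(1))\sqrt{\frac{\pi s}{4k}}. \tag{S.11}$$
The upper bound on $\bar m$ also shows that, for large $k$,
$$\nu_*=\frac{(1-\beta)\Phi-(1-2\beta)\bar\nu}{\beta}$$
is a nonnegative measure.

**Step 4: cancellation.** Let the random measure $\nu$ equal $\nu_z$ with probability $1-2\beta$, equal $\nu_*$ with probability $\beta$, and equal $\Phi$ with probability $\beta$. Then $E\nu=\Phi$ exactly, so $Ee_\nu=0$. In every case, $\|e_\nu\|_{L^2(\Phi)}\le\delta/\beta$ and $\nu$ has mass $1+O(\delta)$.

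Let $\mathcal L_k$ be $E\nu^{\otimes L}$ normalized to a probability. Property 1 follows from $E\nu=\Phi$ and the bound on the masses. Property 2 follows from (S.11).

Before normalization, the density in property 3 is
$$E\prod_{i=1}^L\{1+e_\nu(y_i)\}\ge\beta.$$
When the product is expanded, the linear terms have expectation zero. The other nonconstant terms have total $L^2$ norm at most $2^L(\delta/\beta)^2$. The normalizing constant is within the same distance of one. Hence $\|R-1\|^2\le C\delta^4$, which proves property 3. ∎

### S.7 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Replacing $p_n$ by $\max(p_n,\sqrt{c'/\log n})$ shrinks the class and leaves the claimed bound unchanged. So assume $p_n^2\log n\ge c'$.

Choose $\theta/(1+\theta)<\rho_1<\rho<1$ and $\eta>0$ such that $(1-\eta)\pi s\log(1/\tau)>c'$, where $s$ and $\tau$ correspond to $\rho$. Then choose $\beta$ and $L$ with $(1-2\beta)(1-1/L)>\sqrt{1-\eta}$. Let $k$ be the largest even integer not exceeding $(1-\eta)\pi s/(4p_n^2)$. Lemma S.2 gives
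$$\exp(c'/p_n^2)\,\|R-1\|^2\to0. \tag{S.12}$$

Draw $x_1,\dots,x_n$ in independent blocks with law $\mathcal L_k$, truncating the last block. For a unit vector $v\in\mathcal H_2$, put
$$\mu_i=\sqrt{\rho_1}\,x_iv,\qquad\Sigma=\Pi_2-\rho_1\,v\otimes v+\sum_{2<j\le D}\kappa^{-1}\phi_j\otimes\phi_j+\sum_{j>D}2^{-j}\phi_j\otimes\phi_j .$$
With probability tending to one, this model has $q=1$ and lies in $\mathcal M_n(p_n,\theta)$:

- The expected proportion of ties exceeds $p_n$ by a fixed factor, and its variance is $O(1/n)$. This gives (a).
- By property 1, $\max_i|x_i|\le2\sqrt{\log n}$ with probability tending to one. This gives (b).
- The empirical variance of the $x_i$ tends to one, and $\rho_1/(1-\rho_1)>\theta$. This gives (c).

After averaging over $x$, the first two coefficients in a block have density
$$R_v=R_1(\langle v,Y_1\rangle,\dots,\langle v,Y_L\rangle)$$
with respect to $\Phi^{\otimes2L}$. Here $R_1$ is obtained from $R$ by further Ornstein–Uhlenbeck smoothing. Thus $R_1\ge\beta/2$ and $R_1=\sum_j(\rho_1/\rho)^{j/2}R^{[j]}$, where $R^{[j]}$ is the Hermite component of $R$ of degree $j$. The remaining coefficients are independent of these and do not depend on $v$.

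If $v$ and $v'$ make an angle $\vartheta\in[0,\pi/2]$, then
$$\|R_v-R_{v'}\|^2=2\sum_{j\ge1}(1-\cos^j\vartheta)(\rho_1/\rho)^j\|R^{[j]}\|^2\le C\sin^2\vartheta\,\|R-1\|^2,$$
because $1-\cos^j\vartheta\le j\sin^2\vartheta$. Since $R_1\ge\beta/2$, a bound of the same form holds for the $\chi^2$ divergence per block.

Take $\sin^2\vartheta=n^{-1}\exp(c'/p_n^2)\le1$. By (S.12), the total variation distance between the two laws of the whole sample tends to zero. The two projections are at distance $\sin\vartheta$. Every estimator therefore has error at least $\frac12\sin\vartheta$ with probability at least $1/2-o(1)$ under one of the two mixtures. Discarding the draws outside the class costs $o(1)$. ∎

*Proof of Theorem 3.3.* In the first case $p_n^{-2}=O(\log n)$. Letting $c'$ approach $c(\theta)$ in Theorems 3.1 and 3.2 gives the stated risk. For $c'$ close to $c(\theta)$, the bound in Theorem 3.1 is eventually below one, which forces $\check q=q$.

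In the second case, choose $c'$ strictly between $\limsup p_n^2\log n$ and $c(\theta)$. Theorem 3.2 gives $\liminf\mathcal R_n\ge1/8$. In its proof, $p_n$ is replaced by $\sqrt{c'/\log n}$, so (S.12) gives $n\|R_v-1\|^2\to0$. The mixture is then at vanishing total variation distance from the model with zero means and covariance $\Sigma+\rho_1v\otimes v$. That model satisfies $H_0$ and (b), which proves the claim about tests. ∎

## References

Aston, J. A. D. and Kirch, C. (2012). Detecting and estimating changes in dependent functional data. *Journal of Multivariate Analysis* 109, 204–220.

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *Journal of the Royal Statistical Society, Series B* 80, 509–529.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *Journal of the Royal Statistical Society, Series B* 71, 927–946.

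Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Annals of Statistics* 15, 513–540.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research* 7, 247–282.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics* 47, 93–126.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Annals of Statistics* 49, 1347–1377.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*, 73–84.

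Freud, G. (1971). *Orthogonal Polynomials*. Pergamon Press.

Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Hui, G. and Lindsay, B. G. (2010). Projection pursuit via white noise matrices. *Sankhyā B* 72, 123–153.

Jiao, S., Chan, N. H. and Yau, C. Y. (2022). Enhanced change-point detection in functional means. arXiv:2205.04299.

Karvonen, T., Oates, C. J. and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation* 90, 2209–2233.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics* 16, 483–520.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

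Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Annals of Statistics* 24, 862–878.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference on Communication, Control, and Computing*, 620–628.

Yu, L., Feng, L. and Zhu, X. (2025). Functional change point detection via adjacent deviation subspace. arXiv:2506.15143.

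Zhao, P. and Feng, L. (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
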